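# Linear images of spectral cones in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong and Gowda showed that the inverse $\lambda^{-1}$ of the eigenvalue map commutes with linear combinations of permutation invariant convex sets, and that certain projections take spectral cones to spectral cones. We ask which other linear maps behave in this way. Let $T$ be a linear map from any Euclidean Jordan algebra into a simple one of rank at least three, and suppose that $T$ does not annihilate the unit element. We show that $T$ takes spectral polyhedral cones to spectral polyhedral cones if and only if its adjoint is the sum of a trace term and multiples of Lie triple homomorphisms, the summands having mutually operator commuting ranges. In that case $T(\lambda^{-1}(Q))=\lambda^{-1}(AQ)$ for a fixed matrix $A$. For real symmetric and for complex Hermitian matrices we describe the possible $A$ by Schur polynomials, which answers a question of Sanyal and Saunderson. In these two settings we also find all linear maps from order $N$ to order $n\ge4$ that take every spectral cone to a spectral cone, provided $N<\binom n2$. This bound is sharp.

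*MSC:* 15A86, 17C20, 17C30, 17B10, 52A20

*Keywords:* Euclidean Jordan algebra, spectral cone, majorization, operator commutativity, Lie triple homomorphism

## 1. Introduction

Let $\mathcal V$ and $\mathcal W$ be Euclidean Jordan algebras of ranks $n$ and $N$. In either algebra, $e$ denotes the unit and $\lambda(x)$ the decreasingly ordered vector of eigenvalues of $x$. Following Jeong and Gowda [14], we call $\lambda^{-1}(Q)$ a *spectral cone* when $Q$ is a permutation invariant convex cone. It is a *spectral polyhedral cone* [20] when $Q$ is also polyhedral.

Three results of [14] motivate this paper. First, $\lambda^{-1}$ commutes with linear combinations of permutation invariant convex sets (Corollary 3.4). Second, projections onto essentially simple factors take spectral cones to spectral cones (Corollary 5.2). Third, a linear map exchanges the rearrangement cones $Q^n_p$ and $Q^n_{n-p}$ (Proposition 4.1), where $Q_p^n$ consists of the vectors whose $p$ smallest entries have nonnegative sum. These results suggest the following question.

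*Which linear maps $T:\mathcal W\to\mathcal V$ take spectral cones to spectral cones, and with which linear maps does $\lambda^{-1}$ commute?*

To make the second part precise, call $T$ a *lift* of $A\in\mathbb R^{n\times N}$ if, for every permutation invariant convex set $Q\subseteq\mathbb R^N$, the set $AQ$ is permutation invariant and

$$T(\lambda^{-1}(Q))=\lambda^{-1}(AQ).$$

We determine all lifts when $\mathcal V$ is simple of rank at least three and $\mathcal W$ is arbitrary (Theorem 5.2). Among maps with $T(e)\neq0$, they are exactly those that preserve the class of spectral polyhedral cones. The main step is a classification of all linear maps from such a $\mathcal V$ into $\mathcal W$ that preserve operator commutativity (Theorem 4.2).

For real symmetric and for complex Hermitian matrices, we list the matrices $A$ that have a lift when $n\ge3$ (Theorem 6.1). When $n\ge4$ and $N<\binom n2$, we also list all maps that preserve the class of spectral cones (Proposition 3.2 and Theorem 7.2). For larger $N$ we characterize these maps (Theorem 3.1) but do not list them.

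By duality, the question concerns linear preservers of majorization. These were described by Ando [1] for vectors (see [21] for recent work), and by Hiai [12] for Hermitian matrices with $N=n$. Preservers of commutativity have been described for maps of a matrix space into itself [5,6] and for bijections between more general algebras [4,7]. Here neither surjectivity nor a bound on $N$ is needed for that classification, and tensor products of arbitrary representations appear in the answer. Automorphisms of individual spectral cones are studied in [13].

Sanyal and Saunderson [20] and Kummer [16] constructed equivariant maps into larger matrix spaces in order to describe spectral sets by linear matrix inequalities. Question 1 of [20] asks whether, for $n\ge3$ and $a\in\mathbb R^n$, there is a symmetric matrix depending linearly on a symmetric matrix $X$ whose eigenvalues are the $n!$ numbers $\langle\sigma a,\lambda(X)\rangle$. We show that there is one exactly when $a$ has at most two distinct entries. Up to scaling and a trace term, these are the cases given by the rearrangement cones.

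Section 2 collects background material. Section 3 relates images of spectral cones to majorization, and Section 4 treats operator commutativity. Lifts are classified in Section 5 and made explicit for matrices in Section 6. Section 7 treats all spectral cones for $N<\binom n2$.

## 2. Preliminaries

We write $\Sigma_n$ for the group of permutation matrices, $\epsilon_1,\dots,\epsilon_n$ for the coordinate vectors of $\mathbb R^n$, $\mathbf 1$ for their sum, and $u^\downarrow$ for the decreasing rearrangement of $u$. The trace of a linear operator is denoted by $\operatorname{Tr}$.

### 2.1. Euclidean Jordan algebras

Our general reference is [8]. All algebras carry the canonical inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put
$$\mathcal V_0=\{x:\operatorname{tr}(x)=0\},\qquad x_0=x-\tfrac1n\operatorname{tr}(x)e.$$
We write $x\sim y$ (*spectral equivalence*) if $\lambda(x)=\lambda(y)$, and $x\prec y$ if $\lambda(x)$ is majorized by $\lambda(y)$.

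For an ordered Jordan frame $\mathcal E=(e_1,\dots,e_n)$, let $y*\mathcal E=\sum y_ie_i$. The adjoint of $y\mapsto y*\mathcal E$ is denoted by $\operatorname{diag}_{\mathcal E}$. The Peirce spaces of the frame are $\mathcal V_{ij}=\mathcal V_{ji}$.

Let $L_xy=x\circ y$. Elements $x,y$ *operator commute* if $[L_x,L_y]=0$. The derivations of $\mathcal V$ are the sums of commutators $[L_x,L_y]$. They are skew-symmetric and satisfy $[D,L_z]=L_{Dz}$. Hence the operators $L_x+D$ form a Lie algebra $\mathfrak{str}(\mathcal V)$, whose symmetric elements are the $L_x$.

**Proposition 2.1.** *The following statements hold.*

(a) ([8], Lemma X.2.2) *Two elements operator commute if and only if they lie in the span of one Jordan frame.*

(b) ([2]) *We have $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$. If equality holds, then $x$ and $y$ operator commute.*

(c) ([8], Section IV.2; [11], Proposition 2.2) *Let $\mathcal V$ be simple. Then $\mathcal V_{ij}\circ\mathcal V_{jk}=\mathcal V_{ik}$ for distinct $i,j,k$. The spectral equivalence classes are the orbits of the connected group generated by the automorphisms $\exp D$, where $D$ is a derivation.*

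Item (a) extends to a subspace of pairwise operator commuting elements. Indeed, choose $u$ in the subspace with the largest number of distinct eigenvalues. Considering $u+\varepsilon u'$ shows that every $u'$ in the subspace is a combination of the spectral idempotents of $u$.

**Lemma 2.2.** *In a simple algebra of rank $n\ge3$, any two primitive idempotents $c,c'$ are both orthogonal to a third.*

**Proof.** Let $P$ be the quadratic representation. For $x$ interior to the symmetric cone,
$$\det(x+sc)=\det(x)\det\big(e+sP(x^{-1/2})c\big).$$
The element $P(x^{-1/2})c$ spans an extreme ray and so has rank one. Thus $\det(x+sc)$ is affine in $s$ for these $x$, and hence for all $x$. The form $\det(sc+s'c')$ has degree $n\ge3$ and is affine in each variable, so it vanishes. Therefore $\langle c+c',c''\rangle=0$ for some primitive idempotent $c''$, which is then orthogonal to both $c$ and $c'$. □

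### 2.2. Spectral sets and cones

A set is *spectral* if it is a union of spectral equivalence classes. The convex spectral sets are the sets $\lambda^{-1}(Q)$ with $Q$ convex and permutation invariant. Proposition 2.1(b) gives

$$\max_{x'\sim x}\langle x',y\rangle=\max_{x'\prec x}\langle x',y\rangle=\langle\lambda(x),\lambda(y)\rangle. \tag{1}$$

It also gives $\operatorname{diag}_{\mathcal E}(x)\prec\lambda(x)$. Hence, for convex permutation invariant $Q$,

$$\operatorname{diag}_{\mathcal E}(\lambda^{-1}(Q))=Q. \tag{2}$$

By (1), a compact convex set is spectral if and only if its support function is constant on spectral equivalence classes.

**Proposition 2.3.** ([14], Theorems 3.5, 6.1, 6.2 and 7.5)

(a) *For permutation invariant $Q$, we have $[\lambda^{-1}(Q)]^*=\lambda^{-1}(Q^*)$.*

(b) *A nonempty spectral cone in $\mathcal V$ is contained in $\mathbb Re$, equals $\mathcal V_0$, or has $e$ or $-e$ in its interior. In particular, the spectral subspaces are $\{0\}$, $\mathbb Re$, $\mathcal V_0$ and $\mathcal V$.*

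### 2.3. Lie triple homomorphisms

The *associator* is
$$[x,y,z]=(x\circ y)\circ z-x\circ(y\circ z)=[L_z,L_x]y.$$
It is skew in $x$ and $z$, its cyclic sum is zero, and

$$[L_x,[L_x,L_y]]=L_{[x,x,y]}. \tag{3}$$

A linear map $\phi:\mathcal V\to\mathcal W$ is a *Lie triple homomorphism* if it preserves associators. For example, $x\mapsto\pm J(x_0)$ is one whenever $J$ is a Jordan homomorphism.

**Lemma 2.4.** *Let $\phi$ be a Lie triple homomorphism and let $D=\sum[L_{x_i},L_{y_i}]$. Then $D^\phi:=\sum[L_{\phi x_i},L_{\phi y_i}]$ depends only on $D$, and $D^\phi\phi=\phi D$. In particular, $\phi$ preserves operator commutativity.*

**Proof.** The identity $D^\phi\phi=\phi D$ follows from the definition. If $D=0$, it shows that $D^\phi$ commutes with every $L_{\phi z}$. Then
$$\operatorname{Tr}\big((D^\phi)^2\big)=\sum\operatorname{Tr}\big([D^\phi,L_{\phi x_i}]L_{\phi y_i}\big)=0.$$
Since $D^\phi$ is skew-symmetric, it is zero. □

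## 3. Images of spectral cones and majorization

From now on, $T:\mathcal W\to\mathcal V$ is linear and $S=T^*:\mathcal V\to\mathcal W$. In this section both algebras are arbitrary. For a closed convex cone $K\subseteq\mathcal W$,

$$S^{-1}(K)=[T(K^*)]^*. \tag{4}$$

**Theorem 3.1.** *Consider the following statements:*

(a) *$S$ preserves majorization.*

(b) *$S$ preserves spectral equivalence.*

(c) *$T$ takes convex spectral sets to convex spectral sets.*

(d) *$T$ takes spectral cones to spectral cones.*

(e) *$T$ takes spectral polyhedral cones to spectral cones.*

*Then (a) ⇔ (b) ⇒ (c) ⇒ (d) ⇒ (e). When $T(e)\ne0$, all five are equivalent.*

**Proof.** We have $x\sim y$ if and only if $x\prec y\prec x$. Also, $x\prec y$ if and only if $x$ is a convex combination of elements equivalent to $y$. This gives (a) ⇔ (b).

Assume (b), and let $\Omega(w)=\{w':w'\prec w\}$. By (1), the support function of $T(\Omega(w))$ is $x\mapsto\langle\lambda(w),\lambda(Sx)\rangle$. So $T(\Omega(w))$ is spectral. Every convex spectral set is a union of sets $\Omega(w)$, and (c) follows. The next two implications are clear.

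Assume (e) and $T(e)\ne0$. The ray $T(\mathbb R_+e)$ is spectral, so $T(e)=\kappa e$ with $\kappa\ne0$. Thus

$$\operatorname{tr}(Sx)=\kappa\operatorname{tr}(x). \tag{5}$$

Let $x\sim y$ with $\operatorname{tr}(x)\neq0$. Let $K=\lambda^{-1}(Q)$, where $Q$ is the polyhedral cone generated by the permutations of $\lambda(Sx)$. By (4) and Proposition 2.3(a), $S^{-1}(K)$ is spectral, so $Sy\in K$. Since $Sx$ and $Sy$ have the same nonzero trace, $Sy\prec Sx$. By symmetry, $Sx\sim Sy$. When $\operatorname{tr}(x)=0$, apply this to $x+\varepsilon e$ and $y+\varepsilon e$ and let $\varepsilon\to0$. □

The remaining case is settled by the dimension results of [14].

**Proposition 3.2.** *Let $T(e)=0$. Then $T$ takes spectral cones to spectral cones if and only if its range is $\{0\}$, $\mathbb Re$, $\mathcal V_0$ or $\mathcal V$. The same criterion holds for spectral polyhedral cones.*

**Proof.** By Proposition 2.3(b), the image of a nonempty spectral cone is $\{0\}$ or the range of $T$. The latter is the image of the spectral polyhedral cone $\mathcal W$. □

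## 4. Maps that preserve operator commutativity

We begin with maps whose range generates a simple Lie algebra. The polarization (6) below is a standard device for commutativity preservers [4], and (8) has the form of the Steinberg relations, see [3]. The shape of Theorem 4.2 was suggested by evaluation representations of loop algebras, whose positive parts have presentations that can be read off from [10]. The proof does not use that theory.

**Lemma 4.1.** *Let $\mathcal V$ be simple of rank $n\ge3$, and let $\Phi$ be a linear map from $\mathcal V$ to the symmetric operators on a Euclidean space. Suppose that $[\Phi x,\Phi y]=0$ whenever $x,y$ operator commute, and that $\Phi(\mathcal V)$ generates a simple Lie algebra $\mathfrak l$. Then there is $\tau>0$ such that*
$$[\Phi x,[\Phi x,\Phi y]]=\tau^2\,\Phi([x,x,y])\qquad(x,y\in\mathcal V).$$

**Proof.** Polarizing $[\Phi(x^2),\Phi x]=0$ gives

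$$[\Phi(x\circ y),\Phi z]+[\Phi(y\circ z),\Phi x]+[\Phi(z\circ x),\Phi y]=0. \tag{6}$$

*Step 1: Weights.* Fix a Jordan frame and put $h_i=\Phi e_i$. These are commuting symmetric operators, so $\mathfrak l$ is the direct sum of the weight spaces
$$\mathfrak l_\alpha=\{Z\in\mathfrak l:[h_i,Z]=\alpha_iZ\ \text{ for all } i\},\qquad\alpha\in\mathbb R^n.$$
Moreover, $[\mathfrak l_\alpha,\mathfrak l_\beta]\subseteq\mathfrak l_{\alpha+\beta}$.

Let $i\neq j$. An element $\xi\in\mathcal V_{ij}$ operator commutes with $e_i+e_j$ and with $e_k$ for $k\ne i,j$. Hence
$$\Phi\xi=\sum_{t\in\mathbb R}\Phi^t_{ij}\xi,\qquad \Phi^t_{ij}\xi\in\mathfrak l_{t(\epsilon_i-\epsilon_j)},$$
with finitely many nonzero terms. Put $\mathfrak m^t_{ij}=\Phi^t_{ij}(\mathcal V_{ij})$, and note that $\mathfrak m^t_{ji}=\mathfrak m^{-t}_{ij}$.

Let $i,j,k$ be distinct, $\xi\in\mathcal V_{ij}$ and $\eta\in\mathcal V_{jk}$. Taking $(x,y,z)=(\xi,\eta,e_i)$ in (6), we get

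$$[\Phi\xi,\Phi\eta]=2[h_i,\Phi(\xi\circ\eta)]. \tag{7}$$

The weight $s(\epsilon_i-\epsilon_j)+t(\epsilon_j-\epsilon_k)$ determines $(s,t)$, and it is a multiple of $\epsilon_i-\epsilon_k$ only when $s=t$. Comparing weights in (7) gives

$$[\Phi^s_{ij}\xi,\Phi^t_{jk}\eta]=\begin{cases}2t\,\Phi^t_{ik}(\xi\circ\eta),&s=t,\\0,&s\ne t.\end{cases} \tag{8}$$

For disjoint pairs $\{i,j\}$ and $\{k,l\}$, the spaces $\mathcal V_{ij}$ and $\mathcal V_{kl}$ operator commute. In the same way we obtain

$$[\mathfrak m^s_{ij},\mathfrak m^t_{kl}]=0\quad\text{for all } s,t. \tag{9}$$

By (8) and Proposition 2.1(c),

$$\mathfrak m^t_{ik}=[\mathfrak m^t_{ij},\mathfrak m^t_{jk}]\qquad(t\ne0). \tag{10}$$

*Step 2: Only one value of $|t|$ occurs.* Let $t>0$ and $|s|\ne t$. Then every $\mathfrak m^s_{ij}$ commutes with every $\mathfrak m^t_{kl}$. For $\{i,j\}\ne\{k,l\}$, this follows from (8) and (9). For $\{i,j\}=\{k,l\}$, use (10) to express $\mathfrak m^t_{kl}$ through a third index, and apply the Jacobi identity.

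Let $\mathfrak l^t$ be the subalgebra generated by the $\mathfrak m^t_{kl}$ over all ordered pairs $(k,l)$. It is normalized by the $h_i$, contains every $\mathfrak m_{ij}^{\pm t}$, and commutes with every other $\mathfrak m^s_{ij}$. It is therefore an ideal of $\mathfrak l$.

Suppose that $\mathfrak l^t=0$ for all $t>0$. Then the $h_i$ are central, hence zero. By (7) and (9), the spaces $\Phi(\mathcal V_{ij})$ for different pairs commute with one another, so each generates an ideal. By simplicity, only one of them is nonzero, say $\Phi(\mathcal V_{12})$. For $\xi\in\mathcal V_{12}$, $\eta\in\mathcal V_{23}$ and $\zeta\in\mathcal V_{13}$, equation (6) now reads $[\Phi(\eta\circ\zeta),\Phi\xi]=0$. Thus $\mathfrak l$ is abelian, a contradiction.

So $\mathfrak l^t=\mathfrak l$ for some $t>0$. Every $\mathfrak m^s_{ij}$ with $|s|\ne t$ is then central, hence zero. For $x=\sum x_le_l$ and $\xi\in\mathcal V_{ij}$ we conclude that

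$$[\Phi x,[\Phi x,\Phi\xi]]=t^2(x_i-x_j)^2\,\Phi\xi=4t^2\,\Phi([x,x,\xi]). \tag{11}$$

*Step 3: The number $t$ does not depend on the frame.* Fix $i$. The space $\sum_{j\ne i}\mathcal V_{ij}$ is the $\frac12$-eigenspace of $L_{e_i}$, so it depends only on $e_i$. Its image under $\Phi$ is nonzero, since otherwise (10) would give $\mathfrak l^t=0$. On this image, $(\operatorname{ad}h_i)^2$ acts as $t^2$. Hence frames with a common member have the same $t$. By Lemma 2.2, any two frames are joined by a chain in which consecutive frames have a common member.

Finally, given $x$ and $y$, choose a frame whose span contains $x$, and apply (11) to the off-diagonal Peirce components of $y$. The diagonal components contribute zero to both sides. The lemma follows with $\tau=2t$. □

**Theorem 4.2.** *Let $\mathcal V$ be simple of rank at least three, and let $\mathcal W$ be arbitrary. A linear map $S:\mathcal V\to\mathcal W$ preserves operator commutativity if and only if*
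$$S=C+t_1\phi_1+\dots+t_r\phi_r\qquad(r\ge0,\ t_k>0),$$
*where the $\phi_k$ are Lie triple homomorphisms vanishing at $e$, $C$ is a linear map whose values operator commute with one another, and the ranges of different summands operator commute.*

**Proof.** The 'if' part follows from Lemma 2.4.

For the converse, let $\mathfrak l\subseteq\mathfrak{str}(\mathcal W)$ be the Lie algebra generated by the operators $L_{Sx}$. It is closed under transposition, hence reductive ([15], Chapter I). Write
$$\mathfrak l=\mathfrak z\oplus\mathfrak l_1\oplus\dots\oplus\mathfrak l_r,$$
where $\mathfrak z$ is the center and the $\mathfrak l_k$ are simple ideals. Transposition preserves $\mathfrak z$ and permutes the $\mathfrak l_k$. Distinct simple ideals are orthogonal for the form $\operatorname{Tr}(ZZ')$, whereas $\operatorname{Tr}(ZZ^{\mathsf T})>0$ for $Z\ne0$. So transposition preserves each $\mathfrak l_k$.

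The components of $L_{Sx}$ are therefore symmetric elements of $\mathfrak{str}(\mathcal W)$, and we may write them as $L_{Cx},L_{S_1x},\dots,L_{S_rx}$. This gives $S=C+\sum S_k$ with the required commutation properties. Since $L_{Se}$ is central, $S_ke=0$.

Lemma 4.1 applies to $x\mapsto L_{S_kx}$. Let $t_k$ be the resulting constant, and put $\phi_k=S_k/t_k$. By (3), the trilinear map
$$\Delta(x,y,z)=[\phi_kx,\phi_ky,\phi_kz]-\phi_k([x,y,z])$$
satisfies $\Delta(x,x,y)=0$. It is also skew in its first and third arguments, so it is alternating. Its cyclic sum is then $3\Delta$, and this sum is zero. Thus $\phi_k$ is a Lie triple homomorphism. □

## 5. Lifts and spectral polyhedral cones

The next lemma is a Jordan algebra version of the Motzkin–Taussky theorem on Hermitian pairs with property L [19].

**Lemma 5.1.** *Let $\Psi:\mathbb R^n\to\mathcal W$ be linear. If there is a matrix $M$ such that $\lambda(\Psi y)=My$ on a nonempty open set, then the values of $\Psi$ operator commute.*

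**Proof.** The quadratic forms $\|\Psi y\|^2$ and $\|My\|^2$ agree on the open set, hence everywhere. So for $y,y'$ in that set,
$$\langle\Psi y,\Psi y'\rangle=\langle My,My'\rangle=\langle\lambda(\Psi y),\lambda(\Psi y')\rangle.$$
By Proposition 2.1(b), $[L_{\Psi y},L_{\Psi y'}]=0$. By bilinearity, this holds for all $y,y'$. □

We come to the main result.

**Theorem 5.2.** *Let $\mathcal V$ be simple of rank $n\ge3$, and let $\mathcal W$ be any algebra of rank $N$. For $T:\mathcal W\to\mathcal V$ and $S=T^*$, consider the following statements:*

(i) *$T$ is a lift of some $A\in\mathbb R^{n\times N}$.*

(ii) *There is $A\in\mathbb R^{n\times N}$ with $\lambda(Sx)=(A^{\mathsf T}\lambda(x))^\downarrow$ for all $x$.*

(iii) *$S$ preserves spectral equivalence and operator commutativity.*

(iv) *$Sx=\operatorname{tr}(x)\,c+\sum_{k=1}^rt_k\phi_k(x)$, where $c\in\mathcal W$, $t_k>0$, the $\phi_k$ are Lie triple homomorphisms vanishing at $e$, and the ranges of different summands operator commute.*

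(v) *$T$ takes spectral polyhedral cones to spectral polyhedral cones.*

*Then (i)–(iv) are equivalent, the same matrices $A$ occur in (i) and (ii), and these statements imply (v). When $T(e)\ne0$, all five are equivalent.*

**Proof.** (i) ⇒ (ii): Let $a\in\mathbb R^N$ be decreasing and $Q=\operatorname{conv}(\Sigma_Na)$. Equating the support functions of $T(\lambda^{-1}(Q))$ and $\lambda^{-1}(AQ)$ gives
$$\langle a,\lambda(Sx)\rangle=\langle a,(A^{\mathsf T}\lambda(x))^\downarrow\rangle.$$
Decreasing vectors span $\mathbb R^N$, so (ii) follows.

(ii) ⇒ (iii): Clearly $S$ preserves spectral equivalence. For each frame $\mathcal E$, the map $y\mapsto\lambda(S(y*\mathcal E))$ is linear on some open set. Now apply Lemma 5.1 and Proposition 2.1(a).

(iii) ⇒ (i): Fix a frame $\mathcal E$ of $\mathcal V$. There are a frame $\mathcal F$ of $\mathcal W$ and a matrix $A$ such that $S(y*\mathcal E)=(A^{\mathsf T}y)*\mathcal F$. Taking adjoints gives $\operatorname{diag}_{\mathcal E}T=A\operatorname{diag}_{\mathcal F}$. Let $Q$ be convex and permutation invariant. By Theorem 3.1, $T(\lambda^{-1}(Q))=\lambda^{-1}(Q')$ with $Q'$ convex and permutation invariant. By (2), $Q'=AQ$.

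Any other matrix satisfying (ii) differs from $A$ by a permutation of columns, because an open set is not covered by finitely many proper subspaces. Such a permutation does not change $AQ$.

(iii) ⇔ (iv): In either case, $S=C+S'$ with $S'=\sum t_k\phi_k$ as in Theorem 4.2. For a derivation $D$ of $\mathcal V$, put $\widehat D=\sum_kD^{\phi_k}$. The derivation $D^{\phi_k}$ commutes with $L_w$, and hence annihilates $w$, whenever $w$ is in the range of another summand. By Lemma 2.4,

$$\widehat DS'=S'D,\qquad\widehat DC=0. \tag{12}$$

Let $x'\sim x$. Exponentiating (12) and using Proposition 2.1(c), we obtain an automorphism of $\mathcal W$ that takes $S'x$ to $S'x'$ and fixes the range of $C$ pointwise. Thus
$$Sx'\sim Cx'+S'x.$$
If $C=\operatorname{tr}(\cdot)\,c$, this gives $Sx'\sim Sx$, so (iv) implies (iii).

Conversely, assume (iii). The set $\{Cx'+S'x:x'\sim x\}$ is connected, lies in the span of one frame, and consists of elements equivalent to $Sx$. The span of a frame contains only finitely many such elements, so the set is a point. In particular, $C$ takes one value $c$ on all primitive idempotents. Hence $C=\operatorname{tr}(\cdot)\,c$.

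(i) ⇒ (v): A linear image of a polyhedral cone is polyhedral.

(v) ⇒ (iii) when $T(e)\ne0$: By Theorem 3.1, $S$ preserves spectral equivalence, and (5) holds. Fix a frame $\mathcal E$. On the hyperplane $H=\{y\in\mathbb R^n:\operatorname{tr}(y)=1\}$, put
$$\mu(y)=\lambda(S(y*\mathcal E)),\qquad f_a(y)=\langle a,\mu(y)\rangle\quad(a\in\mathbb R^N\text{ decreasing}).$$
Each $f_a$ is convex by (1). For $\beta\in\mathbb R$, the cone
$$K=\{w:\langle a,\lambda(w)\rangle\le(\beta/\kappa)\operatorname{tr}(w)\}$$
is spectral polyhedral. By (4) and Proposition 2.3(a), so is $S^{-1}(K)$. Therefore every sublevel set $\{y\in H:f_a(y)\le\beta\}$ is a polyhedron.

The map $\mu$ is semialgebraic, so it is smooth on some open ball $B\subseteq H$. Let $y\in B$ with $Df_a(y)\ne0$. The sublevel set through $y$ is a polyhedron whose boundary is smooth near $y$, so near $y$ it is a half-space. Since $D^2f_a(y)$ is positive semidefinite, it follows that

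$$\ker Df_a(y)\subseteq\ker D^2f_a(y). \tag{13}$$

Suppose that $\mu$ is not affine on $B$. Then there are $a$ and $y\in B$ with $D^2f_a(y)\ne0$. Moving $y$ slightly, we may also assume $Df_a(y)\ne0$. The two kernels in (13) are then one space $Z\subseteq\mathbf 1^\perp$, of dimension $n-2\ge1$. For decreasing $b$ and small $\varepsilon>0$, (13) gives
$$\ker Df_{a+\varepsilon b}(y)\subseteq\ker D^2f_{a+\varepsilon b}(y)=Z\cap\ker D^2f_b(y).$$
By dimension, all these spaces equal $Z$. Hence $Df_b(y)$ and $D^2f_b(y)$ vanish on $Z$ for every decreasing $b$.

For $0\ne v\in Z$ we thus have $\mu(y+sv)=\mu(y)+o(s^2)$. But $\|\mu(y+sv)\|^2$ is a polynomial in $s$ in which $s^2$ has coefficient $\|S(v*\mathcal E)\|^2$. So $S(v*\mathcal E)=0$. The kernel of $S$ is a spectral subspace, and by Proposition 2.3(b) it now contains $\mathcal V_0$. Then $\mu$ is constant, a contradiction.

Thus $\mu$ is affine on $B$, and $y\mapsto\lambda(S(y*\mathcal E))$ is linear on the open cone generated by $B$. Lemma 5.1 gives (iii). □

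**Remark.** The projection onto a simple factor arises from $\phi_1(x)=J(x_0)$, where $J$ is the inclusion of that factor. The map $x\mapsto\frac1p\operatorname{tr}(x)e-x$, which lifts the isomorphism of rearrangement cones in [14], arises from $\phi_1(x)=-x_0$.

The theorem fails in rank two.

**Example 1.** Write the spin algebra $\mathcal L^9$ as $\mathbb R\times\mathbb C^4$, and map it into the $5\times5$ Hermitian matrices by
$$S(s,v)=sI+\begin{bmatrix}0&v^*\\v&0\end{bmatrix}.$$
The eigenvalues are $s\pm\|v\|$ and $s$, so (ii) holds. If (iv) held, then (12) and the injectivity of $S$ would make the linear map $D\mapsto\widehat D$ injective. This is impossible, since the two derivation algebras have dimensions $28$ and $24$.

## 6. Lifts for symmetric and Hermitian matrices

In the last two sections, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathcal M^n$ is the algebra of $n\times n$ Hermitian matrices over $\mathbb F$. When $\mathbb F=\mathbb R$, 'unitary' means 'orthogonal'. Operator commutativity in $\mathcal M^n$ is ordinary commutativity.

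We use standard representation theory [9]. For a partition $\nu\in\mathbb Z^n$, let $\rho_\nu$ be the irreducible representation of $\mathfrak{gl}_n(\mathbb F)$ with highest weight $\nu$, written so that $\rho_\nu(X^*)=\rho_\nu(X)^*$. Its character is the Schur polynomial $s_\nu$. Its weights lie in $\operatorname{conv}(\Sigma_n\nu)$ and include $\Sigma_n\nu$.

**Theorem 6.1.** *Let $n\ge3$. A map $T:\mathcal M^N\to\mathcal M^n$ is a lift if and only if $T^*$ is unitarily equivalent to a direct sum of maps*

$$X\mapsto b\operatorname{tr}(X)I+\sum_{k=1}^rt_k\;I\otimes\dots\otimes\rho_{\nu^k}(X)\otimes\dots\otimes I, \tag{14}$$

*where $r\ge0$, $b,t_k\in\mathbb R$, and $\rho_{\nu^k}$ acts in the $k$th factor. Consequently, a matrix with columns $a^1,\dots,a^N\in\mathbb R^n$ has a lift if and only if $\sum_j\exp\langle a^j,y\rangle$ is a finite sum of functions*
$$\exp(b\operatorname{tr}(y))\prod_{k=1}^rs_{\nu^k}\big(\exp(t_ky_1),\dots,\exp(t_ky_n)\big).$$

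**Proof.** The eigenvalues of (14) are the inner products of $\lambda(X)$ with the vectors

$$b\mathbf 1+t_1\omega^1+\dots+t_r\omega^r, \tag{15}$$

where $\omega^k$ runs over the weights of $\rho_{\nu^k}$, with multiplicity. By Theorem 5.2, direct sums of such maps are adjoints of lifts, and the vectors (15) are the columns of $A$. Distinct exponentials are linearly independent, so the second assertion follows from the first.

Now let $S$ be as in Theorem 5.2(iv). For matrices, $[X,Y,Z]=\frac14[Y,[X,Z]]$, so each $\phi_k$ preserves double commutators. For traceless Hermitian $X,Y_i,Z_i$, define
$$\pi_k\Big(X+\sum[Y_i,Z_i]\Big)=\phi_kX+\sum[\phi_kY_i,\phi_kZ_i].$$
The trace argument of Lemma 2.4 shows that $\pi_k$ is well defined. It is a real-linear representation of $\mathfrak{sl}_n(\mathbb F)$ on $\mathbb F^N$ that respects adjoints. The $\pi_k$ commute with one another and with $c$.

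When $\mathbb F=\mathbb C$, write $\pi_k(X)=\pi_k'(X)+\pi_k''(\overline X)$, where $\pi_k'$ and $\pi_k''$ are commuting complex-linear representations. Both respect adjoints. For Hermitian $X$ we have $\pi_k''(\overline X)=-\pi_k''(-X^{\mathsf T})$, and $X\mapsto\pi_k''(-X^{\mathsf T})$ is a complex-linear representation. So, if we allow negative $t_k$, we may assume that every $\pi_k$ is $\mathbb F$-linear.

Decompose each eigenspace of $c$ orthogonally into irreducible modules for $\mathfrak{sl}_n(\mathbb F)^r$. This algebra is split semisimple, so each of these modules is a tensor product of representations $\rho_{\nu^k}$. Equivalent representations that respect adjoints are unitarily equivalent. Absorbing the scalars $\rho_{\nu^k}(I)$ into $b$, we obtain (14). □

The following answers Question 1 of [20].

**Corollary 6.2.** *Let $n\ge3$ and $a\in\mathbb R^n$. There is a linear map $S:\mathcal M^n\to\mathcal M^{n!}$ such that the eigenvalues of $S(X)$ are $\langle\sigma a,\lambda(X)\rangle$, $\sigma\in\Sigma_n$, if and only if $a$ has at most two distinct entries. The answer is the same if every eigenvalue is repeated a fixed number of times.*

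**Proof.** Suppose that $a$ is a permutation of $b\mathbf 1+t\nu$ with $\nu=\epsilon_1+\dots+\epsilon_p$. As in [20], take copies of $b\operatorname{tr}(X)I+t\rho_\nu(X)$.

Conversely, suppose that $S$ exists, and consider one of its summands (14). We may assume that every $t_k$ is nonzero and every $\nu^k$ is nonconstant. All the vectors (15) are permutations of $a$, so they have the same norm.

If $r\ge2$, then $u=b\mathbf 1+\sum_{k\ge2}(t_k\nu^k)^\downarrow$ is nonconstant. Hence $\langle u,\sigma\nu^1\rangle$ varies with $\sigma$, and so does $\|u+t_1\sigma\nu^1\|$. Thus $r\le1$.

Let $r=1$ and $\nu=\nu^1$. If $\nu_1-\nu_n\ge2$, then $\nu-\epsilon_1+\epsilon_n$ is a weight with the same trace as $\nu$ and smaller norm, which is again impossible. So $\nu$, and hence $a$, has two distinct entries. If $r=0$, then $a$ is constant. □

For decreasing $a$, Sanyal and Saunderson [20] constructed a map $S_a$ of size $\prod_{p=1}^{n-1}\binom np$ whose largest eigenvalue is $\langle a,\lambda(X)\rangle$. It is the map (14) with $b=a_n$, $t_p=a_p-a_{p+1}$ and $\nu^p=\epsilon_1+\dots+\epsilon_p$ for $1\le p<n$. For generic $a$, this size is optimal among adjoints of lifts.

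**Corollary 6.3.** *Let $n\ge3$, and let $a$ be decreasing, with the gaps $a_p-a_{p+1}$ linearly independent over $\mathbb Q$. If $S:\mathcal M^n\to\mathcal M^N$ is the adjoint of a lift and $\lambda_1(S(X))=\langle a,\lambda(X)\rangle$ for all $X$, then $N\ge\prod_{p=1}^{n-1}\binom np$.*

**Proof.** The largest eigenvalue of (14) is $\langle b\mathbf 1+\sum_k(t_k\nu^k)^\downarrow,\lambda(X)\rangle$. So some summand of $S$ has $a=b\mathbf 1+\sum_k(t_k\nu^k)^\downarrow$, where we may assume that all $t_k\neq0$.

The $p$th gap of $(t_k\nu^k)^\downarrow$ is $|t_k|m_{pk}$ for some nonnegative integer $m_{pk}$. By independence, the matrix $(m_{pk})$ has rank $n-1$. Expanding a nonzero maximal minor, we find distinct indices $k(1),\dots,k(n-1)$ with $m_{p,k(p)}>0$. Then $\nu^{k(p)}$ has at least $\binom np$ permutations, so $\rho_{\nu^{k(p)}}$ has dimension at least $\binom np$. Multiplying these bounds gives the result. □

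Statement (v) of Theorem 5.2 cannot be tested on the symmetric cone alone.

**Example 2.** Let $a$ be decreasing, and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $X$, ordered as in $\lambda(X)$. The largest eigenvalue of $S_a(X)$ has the eigenvector $\bigotimes_p(u_1\wedge\dots\wedge u_p)$. This vector lies in the irreducible $GL_n$-submodule of highest weight $(n-1,\dots,1,0)$. For $n\ge3$, that submodule is proper and has dimension $2^{\binom n2}$.

Let $\widetilde S_a$ be the compression of $S_a$ to this submodule. It is unitarily equivariant, so it preserves spectral equivalence, and $\lambda_1(\widetilde S_a(X))=\langle a,\lambda(X)\rangle$. In particular, it describes the inequality $\langle a,\lambda(X)\rangle\le\beta$ by a smaller matrix than $S_a$ does.

By comparing support functions, we see that the adjoint of $\widetilde S_a$ maps the positive semidefinite matrices of trace one onto $\lambda^{-1}(\operatorname{conv}(\Sigma_na))$. So it takes the symmetric cone to a spectral polyhedral cone. But if $a$ is as in Corollary 6.3 and $\operatorname{tr}(a)\ne0$, this adjoint is not a lift and does not annihilate $I$. It therefore fails (v).

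## 7. All spectral cones when $N<\binom n2$

By Theorem 3.1 and Proposition 3.2, it remains to find the maps $S:\mathcal M^n\to\mathcal M^N$ that preserve spectral equivalence. The dimension count in the next proof is related to the Hessian bound of Mignon and Ressayre [18].

**Lemma 7.1.** *Let $n\ge4$ and $N<\binom n2$, and let $S:\mathcal M^n\to\mathcal M^N$ preserve spectral equivalence. Then every irreducible factor of*
$$\chi(t,y)=\det\big(tI-S(\operatorname{Diag}y)\big)$$
*in $\mathbb R[t,y]$ is a polynomial in $t$, $\operatorname{tr}(y)$ and a single coordinate $y_i$.*

**Proof.** The irreducible factors are homogeneous, and we take them monic in $t$. Since $\chi$ is symmetric in $y$, the group $\Sigma_n$ permutes them. Fix a factor $q$. Partition $\{1,\dots,n\}$ by putting $i$ and $j$ in the same block when $\partial q/\partial y_i=\partial q/\partial y_j$. Then $q$ is a polynomial in $t$ and the block sums of $y$. We must show that some block has at least $n-1$ elements.

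Suppose first that all blocks are singletons. Then $q$ is coprime to $\partial q/\partial t$, to each $\partial q/\partial y_i-\partial q/\partial y_j$ with $i\neq j$, and to the other factors. Choose $y$ with distinct entries at which the corresponding resultants are nonzero. A root of $q(\cdot,y)$ is real and simple, so it extends to a smooth function $\mu$ near $y$. The gradient $g=\nabla\mu(y)$ has distinct entries, and $\mu$ is a root of $\chi$ of locally constant multiplicity.

Let $U$ be unitary. For $X$ near $U(\operatorname{Diag}y)U^*$, the eigenvalues of $X$ form a smooth vector $y(X)$ near $y$. Then $\mu(y(X))$ is an eigenvalue of $S(X)$ of constant multiplicity, so it has a smooth unit eigenvector $\psi$. Differentiating in the direction $Z$ gives
$$\langle U(\operatorname{Diag}g)U^*,Z\rangle=\psi^*S(Z)\psi.$$
That is, $U(\operatorname{Diag}g)U^*=T(\psi\psi^*)$. Let $d=\dim_{\mathbb R}\mathbb F$. The unitary orbit of $\operatorname{Diag}g$ has dimension $d\binom n2$. It lies in a linear image of the set of rank one projections, which has dimension $d(N-1)$. This is a contradiction.

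Hence the largest block size $s$ is at least $2$. Suppose that $s\le n-2$, and let $r$ be the number of blocks of size $s$. We count the images of the partition under $\Sigma_n$.

- If $rs\le n-2$, there are at least $\binom n{rs}\ge\binom n2$ images.
- If $rs=n-1$, there are at least $n\binom{n-2}{s-1}\ge n(n-2)\ge\binom n2$ images.
- If $rs=n$ and $r\ge3$, there are at least $\binom{n-1}{s-1}\binom{n-s-1}{s-1}\ge(n-1)(n-s-1)\ge\binom n2$ images.
- If $2s=n$ and $r=2$, there are $\frac12\binom ns$ images. In this case, either $\deg q\ge2$, or $q$ is linear and itself has $\binom ns$ images.

In every case, the distinct images of $q$ have total degree at least $\binom n2>N$. This is impossible, because they all divide $\chi$. □

**Theorem 7.2.** *Let $n\ge4$ and $N<\binom n2$. A linear map $S:\mathcal M^n\to\mathcal M^N$ preserves spectral equivalence (equivalently, majorization) if and only if it is unitarily equivalent to*

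$$X\mapsto\big(X\otimes A_1+\operatorname{tr}(X)\,I\otimes B_1\big)\oplus\big(X^{\mathsf T}\otimes A_2+\operatorname{tr}(X)\,I\otimes B_2\big)\oplus\operatorname{tr}(X)B_0, \tag{16}$$

*where the $A_i$ and $B_i$ are Hermitian and any summand may be absent. Hence a map $T:\mathcal M^N\to\mathcal M^n$ with $T(I)\ne0$ takes spectral cones to spectral cones if and only if $T^*$ is of this kind.*

**Proof.** The 'if' part is clear, and the last sentence follows from Theorem 3.1. Suppose that $S$ preserves spectral equivalence.

*Step 1: The traceless part.* By Lemma 7.1, on $\operatorname{tr}(y)=0$ the polynomial $\chi$ is a product of binary forms in $(t,y_i)$ with real roots. It is therefore a product of factors $t-\alpha y_i$. So $X\mapsto S(X_0)$ satisfies Theorem 5.2(ii), and it is a direct sum of maps (14).

Since $N<n^2$, each summand has at most one tensor factor $\rho_\nu$ of dimension greater than one. The partition $\nu$ has fewer than $\binom n2$ permutations, so $n-1$ of its entries are equal. On traceless matrices, $\rho_\nu$ is thus a symmetric power of the standard representation or of its dual. By size, it is the first power. After a unitary change of basis,
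$$S(X_0)=\pi(X_0)G,\qquad\pi(X)=(X\otimes I_k)\oplus(X^{\mathsf T}\otimes I_l)\oplus0.$$
Here $G$ is Hermitian, commutes with $\pi$, and has the same range $H_1$ as the projection $P=\pi(I)$. When $\mathbb F=\mathbb R$, we take $l=0$.

*Step 2: The matrix $C=S(I)$.* Let $c_1,\dots,c_4$ be mutually orthogonal rank one projections. Put $Y=S(c_1-c_3)$ and $Z=S(c_2-c_4)$. By Lemma 7.1, $\det(tI-C-sY-s'Z)$ is the product of a function of $(t,s)$ and a function of $(t,s')$. Fix $t>\|C\|$, and put $R=(tI-C)^{-1/2}$, $Y'=RYR$ and $Z'=RZR$. Then
$$\det(I-sY'-s'Z')=\det(I-sY')\det(I-s'Z').$$
The Craig–Sakamoto theorem (see [17]) gives $Y'Z'=0$. Indeed, comparing the coefficients of $s^2s'^2$ in the logarithms yields $2\|Y'Z'\|_F^2+\operatorname{Tr}((Y'Z')^2)=0$, while $|\operatorname{Tr}((Y'Z')^2)|\le\|Y'Z'\|_F^2$.

Thus $Y(tI-C)^{-1}Z=0$ for all large $t$, and so $YC^jZ=0$ for all $j\ge0$. The ranges of $Y$ and $Z$ contain those of $\pi(c_1)$ and $\pi(c_2)$, respectively. Hence $\pi(c_1)C^j\pi(c_2)=0$ for all orthogonal rank one projections $c_1,c_2$. It follows that every $PC^jP$ commutes with $\pi$.

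*Step 3: Extension of $\pi$.* Let $\mathcal A$ be the $*$-algebra of operators on $H_1$ generated by the $\pi(X)$, and let $H_2=\sum_jC^jH_1$. For $M\in\mathcal A$ and $h,h_j\in H_1$, Step 2 gives
$$\Big\langle\sum_jC^jMh_j,\;C^ih\Big\rangle=\Big\langle\sum_jC^jh_j,\;C^iM^*h\Big\rangle.$$
Therefore
$$\widetilde M\Big(\sum_jC^jh_j\Big)=\sum_jC^jMh_j$$
is a well defined operator on $H_2$. Extend it by zero on $H_2^\perp$. Then $M\mapsto\widetilde M$ is a $*$-homomorphism. Each $\widetilde M$ commutes with $C$, agrees with $M$ on $H_1$, and preserves $H_1^\perp$. So it also commutes with $G$. Writing $\widetilde\pi(X)$ for the extension of $\pi(X)$, we have
$$S(X)=\widetilde\pi(X)G+\tfrac1n\operatorname{tr}(X)(C-G),$$
where $G$ and $C$ commute with $\widetilde\pi$.

The algebra $\mathcal A$ is a direct sum of at most two full $n\times n$ matrix algebras over $\mathbb F$, one for $X$ and one for $X^{\mathsf T}$. Hence $\widetilde\pi(X)$ is unitarily equivalent to $(X\otimes I)\oplus(X^{\mathsf T}\otimes I)\oplus0$, with no second block when $\mathbb F=\mathbb R$. Its commutant consists of the matrices $(I\otimes M_1)\oplus(I\otimes M_2)\oplus M_0$. This gives (16). □

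**Remarks.** (1) The adjoint of (16) is the sum of a weighted partial trace, a transposed weighted partial trace, and a scalar term. For $\mathbb F=\mathbb C$ and $N=n\ge4$, the theorem reduces to the result of Hiai [12].

(2) By Theorem 5.2(iii), the adjoint of (16) is a lift exactly when $A_1B_1=B_1A_1$ and $A_2B_2=B_2A_2$.

(3) The bound on $N$ is sharp for every $n\ge4$. The map $\rho_{\epsilon_1+\epsilon_2}$ has size $\binom n2$ and preserves spectral equivalence. On $\operatorname{Diag}y$ its eigenvalues are $y_i+y_j$, $i<j$, the linear forms that define the rearrangement cone $Q^n_2$. On $\operatorname{tr}(y)=0$, these forms are not multiples of single coordinates, whereas the eigenvalues of (16) are.
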